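# Active Preference Querying Gains Quadratically from Segment Length in Controllable MDPs with Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based reinforcement learning usually compares segments of a fixed length $L$, and its guarantees usually degrade exponentially in $L$. We determine how many labels are actually needed for Bradley–Terry feedback, $d$-dimensional linear rewards in $[0,1]$, and the average-reward objective in an unknown finite MDP. The learner may compare any two segments of one unbroken trajectory. Suppose it can steer between any two states in exactly $D$ steps with probability at least $q$, and $L\ge 12D$. Then $\tilde O(d^2/(L\epsilon)^2+d+L)$ labels and polynomially many environment steps give an $\epsilon$-optimal policy. In a general communicating MDP, a further $\tilde O(1/\epsilon^2)$ labels suffice, and this term can be necessary when $D=8L$. Both bounds are minimax optimal up to logarithms and the additive $L$. On the single-state hard instance, random pairs from uniformly random behavior need $\Omega(d^2/(\sqrt L\,\epsilon^2))$ labels.

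## 1 Introduction

Preference-based reinforcement learning (PbRL) fits a reward model to comparisons between trajectory segments and then optimizes it (Christiano et al., 2017; Lee et al., 2021). Labels are the scarce resource, and every implementation must choose a segment length $L$.

The APOLLO algorithm of Anonymous (2027) uses $L=50$ and labels pairs that are ambiguous and have high Fisher leverage. Its policy guarantee contains a factor exponential in the range of segment returns, hence in $L$. It also assumes that segment errors transfer to per-step errors, and it improves on random querying only under an unproved coverage condition. The exponential factor is common in PbRL theory. It arises because a comparison between segments with very different returns carries almost no information.

This leads to the question of the present paper: ***When the learner chooses both its behavior and its comparisons, how does the number of labels it needs depend on the segment length?***

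For linear rewards, Bradley–Terry (BT) labels and the average-reward objective, the leading dimension-dependent term falls as $L^{-2}$. Comparisons between nearly tied segments determine all returns up to a distortion of a one-dimensional scale. Measuring that distortion can cost $1/\epsilon^2$ labels. The main step is to show that in a controllable MDP it need not be measured: additivity of returns forces it to be nearly affine, and an increasing affine map does not change the optimal policy. The contributions are:

(i) **Query rule.** With $\tilde O(d+L)$ labels, the rule finds $\tilde O(d)$ nearly tied pairs that link every segment of a trajectory to a sorted list of reference segments (Section 4).

(ii) **An inverse-square law.** If $L$ is at least 12 times the steering time $D$, then $\tilde O(d^2/(L\epsilon)^2+d+L)$ labels suffice under unknown stochastic dynamics (Theorem 1). No coverage or transfer assumption is used.

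(iii) **Tightness and a threshold.** Every communicating MDP can be learned with $\tilde O(1/\epsilon^2)$ more labels (Theorem 2). All terms except $L$ are necessary in the worst case, and the $1/\epsilon^2$ term appears already at $D=8L$ (Theorem 3).

(iv) **Limits of selection alone.** On one instance with uniformly random behavior, the factor $L^2$ drops to at most $\sqrt L$ for random pairs. For arbitrary selection with actions held for $H$ steps, it drops to at most $LH$ times a logarithm of the buffer size (Proposition 2).

## 2 Related Work

**Theory of preference-based RL.** Guarantees for trajectory comparisons typically depend on the inverse slope of the link, which for BT is exponential in the return range (Saha et al., 2023; Wang et al., 2023; Zhan et al., 2024). The closest positive result is by Chen et al. (2025). In contextual bandits, they improve the comparator in stages and obtain a bound that grows as the eighth power of the range. Abeille et al. (2021) show that a large parameter norm can make a logistic bandit easier. In a stochastic MDP, a policy induces a lottery over segments, so finding the best segment does not suffice.

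**Segment length.** Du et al. (2025) and Liu et al. (2026) prove that regret must grow exponentially in the segment length when each segment of a fixed partition receives a binary rating. Our learner instead chooses pairs of possibly overlapping segments and pays only for labels. Assmus et al. (2026) bound a bias–variance trade-off in $L$ for a policy-value estimator. We know of no earlier minimax characterization in $L$ for segment comparisons.

**Techniques.** Ambiguity and leverage are the two criteria of Anonymous (2027). The determinant argument is standard in linear bandits (Abbasi-Yadkori et al., 2011). The sampling rounds follow Clarkson (1995) and Kane et al. (2017). Unbiased logit estimates come from inverse binomial sampling (van Opheusden et al., 2020). That additivity fixes a scale is the theme of conjoint measurement (Luce & Tukey, 1964). Our quantitative version is a stability statement in the sense of Hyers (1941), proved with an integral identity that Shapiro (1973) used for Cauchy's equation.

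## 3 Background

**Markov decision processes.** The MDP has finite state and action sets $\mathcal S,\mathcal A$ and kernel $P$. It is communicating with diameter at most an integer $\Delta\ge1$: each state can be reached from each other state in expected time at most $\Delta$. The reward is $r(s,a)=\theta\cdot\psi(s,a)\in[0,1]$, where $\theta,\psi(s,a)\in[-1,1]^d$.

A *flow* is a distribution $\mu$ on $\mathcal S\times\mathcal A$ with $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'|s,a)$ for all $s'$. If the policy $\pi_\mu(a|s)\propto\mu(s,a)$ starts from the state marginal of $\mu$, every step has law $\mu$. Put
$$x_\mu=\mathbb E_\mu\psi,\qquad \mathcal K=\{x_\mu:\mu\text{ a flow}\},\qquad \operatorname{osc}_{\mathcal K}(f)=\max_{x,x'\in\mathcal K}f\cdot(x-x').$$
The long-run average feature vector of any stationary policy lies in $\mathcal K$, and the optimal average reward is $\max_{x\in\mathcal K}\theta\cdot x$ (Puterman, 1994). A policy is $\epsilon$-optimal if its average reward is within $\epsilon$ of this value.

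**Segments and the Bradley–Terry model.** A segment $\sigma$ consists of $L$ consecutive steps. Its features and return are $x(\sigma)=\sum_{(s,a)\in\sigma}\psi(s,a)$ and $R(\sigma)=\theta\cdot x(\sigma)\in[0,L]$. A query $(\sigma,\sigma')$ returns a fresh Bernoulli label with mean $\operatorname{sig}(R(\sigma)-R(\sigma'))$, where $\operatorname{sig}(t)=1/(1+e^{-t})$.

**Problem setting.** The learner knows $\psi$ and $\Delta$, but not $P$ or $\theta$, and never sees a reward. It generates one trajectory, the *buffer*. It may query any two segments of the buffer, repeatedly if it wishes, and finally outputs a stationary policy. Note that shifting a segment by one step changes its return by at most 1.

## 4 The Active Query Rule

The rule takes a buffer with $T$ segments and an accuracy $\nu\in(0,1]$.

**Tests and readings.** A *test* of $(\sigma,\sigma')$ uses logarithmically many labels and reports one of three statements, true with high probability:

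- *above*: $R(\sigma)-R(\sigma')\ge1$;
- *below*: $R(\sigma)-R(\sigma')\le-1$;
- *near*: $|R(\sigma)-R(\sigma')|\le2$.

If $|R(\sigma)-R(\sigma')|\le9$, a *reading* estimates this difference without bias from $O(1)$ labels on average. Appendix A.1 constructs both.

**Centers and links.** The rule keeps a sorted list of segments $c_1,\dots,c_k$, the *centers*. It also keeps a list of pairs, the *links*, with feature differences $z_1,\dots,z_m$. Let
$$V=\lambda I+\sum_i z_iz_i^\top,\qquad \lambda=\nu^2/(4d),$$
and call a vector $y$ *short* if $y^\top V^{-1}y\le1$.

To *insert* $\sigma$, run binary search over the centers using tests. If a test against $c$ reports near, stop, and add $(\sigma,c)$ as a link unless $x(\sigma)-x(c)$ is short. If no test reports near, $\sigma$ becomes a center.

**Covering the buffer.** Initially no segment is assigned to a center. Repeat the following round until all are.

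1. Insert $n_0=\tilde O(d+L)$ segments drawn uniformly, with replacement, from the unassigned ones.
2. Take fresh readings of all links and compute a ridge estimate $\hat\theta$ with accuracy 1 on the short vectors of the form $x(\sigma)-x(c)$.
3. Assign $\sigma$ to a center $c(\sigma)$ if $y=x(\sigma)-x(c(\sigma))$ is short and $|\hat\theta\cdot y|\le3$.

Finally, go through the pairs of consecutive centers, and add each as a link if its difference is not short.

**Reward fit.** Let $\mathcal Y$ consist of all vectors $x(\sigma)-x(c(\sigma))$ and $x(c_{j+1})-x(c_j)$. Take $\tilde O(\nu^{-2})$ fresh readings of each link and recompute $\hat\theta$. Output any $\tilde\theta\in[-1,1]^d$ with $|(\tilde\theta-\hat\theta)\cdot y|\le\nu$ for all $y\in\mathcal Y$.

## 5 Theoretical Analysis

**Setup.** Let $\epsilon,\delta\in(0,1)$. The notation $\tilde O$ hides absolute constants and logarithms of $d,L,1/\epsilon,1/\delta$ and of $1/q$ or $\Delta$. In Lemma 1 it also hides logarithms of $T$ and $1/\nu$. The letters $C$ and $c_0$ denote positive absolute constants. All proofs are in Appendix A.

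**Lemma 1 (What near ties determine).** *For every buffer, with probability at least $1-\delta$, covering uses $\tilde O(d+L)$ labels and ends with $m=\tilde O(d)$ links. Moreover, all vectors in $\mathcal Y$ are short, and*
$$1\le R(c_{j+1})-R(c_j)\le9,\qquad |R(\sigma)-R(c(\sigma))|\le4 .$$
*The reward fit uses $\tilde O(d/\nu^2)$ more labels. For its error $e=\tilde\theta-\theta$ there is a $2\nu$-Lipschitz function $g:\mathbb R\to\mathbb R$ with*
$$|e\cdot x(\sigma)-g(R(\sigma))|\le10\nu\quad\text{for every segment }\sigma\text{ of the buffer.}\tag{1}$$

Over $[0,L]$, the function $g$ could deviate from every affine function by order $\nu L$. That is a per-step error of order $\nu$, with no gain from $L$. The following condition lets the learner exclude such bending.

**Assumption 1 (Controllability).** *For known $D\ge1$ and $q>0$ and all states $s,s'$, some possibly nonstationary policy started at $s$ is at $s'$ after exactly $D$ steps with probability at least $q$.*

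The assumption lets us take $\Delta=\lceil D/q\rceil$. It holds, for example, if some policy induces an irreducible aperiodic chain with mixing time $t_{\rm mix}$ and smallest stationary mass $\mu_{\min}$. In that case $D=O(t_{\rm mix}\log(2/\mu_{\min}))$ and $q=\mu_{\min}/2$.

**Proposition 1 (The scale cannot bend).** *Suppose Assumption 1 holds, $L\ge12D$, and $P$ is known. Run $\operatorname{poly}(d,L,1/\nu,1/q,\log(1/\delta))$ of the trials of Section 6. With probability at least $1-\delta$, the buffer has the following property. For every $e\in[-2,2]^d$ that satisfies (1) with some $2\nu$-Lipschitz $g$, there is $\kappa$ with $|\kappa|\le2\nu$ and*
$$\operatorname{osc}_{\mathcal K}(e-\kappa\theta)\le C\sqrt d\,\nu/L .$$

The right-hand side contains neither $D$ nor a mixing time, although steering and random fluctuations can change a return by far more than the label noise.

**Theorem 1 (Inverse-square law).** *Suppose Assumption 1 holds and $L\ge12D$. There is a learner that, without knowing $P$, outputs an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
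$$\tilde O\Big(\frac{d^2}{L^2\epsilon^2}+d+L\Big)$$
*labels and $\operatorname{poly}(|\mathcal S|,|\mathcal A|,d,L,1/q,1/\epsilon,1/\delta)$ environment steps.*

**Theorem 2 (Communicating MDPs).** *Without Assumption 1, and for every $L$, there is a learner with the same guarantee that uses*
$$\tilde O\Big(\frac{d^2}{L^2\epsilon^2}+\frac1{\epsilon^2}+d+L\Big)$$
*labels and $\operatorname{poly}(|\mathcal S|,|\mathcal A|,d,L,\Delta,1/\epsilon,1/\delta)$ environment steps.*

**Theorem 3 (Lower bounds).** *Let $d\ge3$, $L\ge1$ and $\epsilon\le1/32$. Consider learners that know $P$, interact without limit, use at most $n$ labels, and are $\epsilon$-optimal with probability at least $9/10$ for every admissible $\theta$.*

*(a) There is a single-state MDP, so $D=q=1$, on which $n\ge c_0\big(d^2/(L\epsilon)^2+d\big)$.*

*(b) There is a deterministic MDP with $\Delta=4L$, $D=8L$ and $q=1$ on which $n\ge c_0/\epsilon^2$.*

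**What the theorems guarantee.** Theorem 1 is minimax optimal up to logarithms whenever $L\le d$ or $\epsilon\le dL^{-3/2}$. Theorem 2 is optimal in the same sense for $\Delta\ge4L$ whenever $L\le d+\epsilon^{-2}$. The first term in Theorem 3(a) also applies to a learner that observes $R(\sigma)$ with unit Gaussian noise. So at leading order, comparisons in controllable MDPs are as useful as such scalar feedback. For fixed $d$, large $L$ and $\epsilon=1/L$, Theorem 1 uses $\tilde O(L)$ labels while Theorem 3(b) requires $\Omega(L^2)$. The condition $L\ge12D$ is therefore sharp up to its constant.

**Comparison with random querying.** Anonymous (2027) argues from experiments that a query rule needs a policy that supplies informative segments. The next result quantifies this on one instance.

**Proposition 2 (Fixed behavior).** *In the setting and MDP of Theorem 3(a), let the buffer consist of $T$ steps of independent uniform actions, each held for $H\le L$ steps.*

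*(a) Every query rule needs $n\ge c_0d^2/(LH\epsilon^2\log(2dT))$.*

*(b) Let $H=1$. If pairs of disjoint segments are chosen independently of all actions and labels, then $n\ge c_0d^2/(\sqrt L\,\epsilon^2)$. A rule that labels $K$ out of every $N_c$ such pairs needs at least $K/N_c$ times this bound.*

When the first term of Theorem 1 dominates, designed behavior and queries thus save a factor $\tilde\Omega(L^{3/2})$ over these random pairs.

**Scope.** The unbroken trajectory matters. Suppose instead that segments are separate episodes of length $L$. Let a safe action earn $\frac12+\xi$ at every step, with $|\xi|\le\frac14$. Let a risky action earn $\frac12$ once and then, by a fair coin, all zeros or all ones. Every comparison that depends on $\xi$ has a logit of magnitude at least $(L-2)/4$. By (F4) below, finding the sign of $\xi$ takes $\Omega(e^{L/4}/(\xi L)^2)$ labels.

## 6 Instantiation: Generating Informative Segments

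This section describes the behavior used in Proposition 1. Here $P$ is known, and Appendix A.5 removes that requirement.

**Design flows.** Choose $J\le d(d+1)$ flows $\mu_1,\dots,\mu_J$ such that
$$\operatorname{osc}_{\mathcal K}(f)\le\sqrt d\,\max_{i,j}f\cdot(x_{\mu_i}-x_{\mu_j})\quad\text{for all }f\in\mathbb R^d.\tag{2}$$
They exist by John's theorem (John, 1948). Work in the span of $\mathcal K-\mathcal K$, in coordinates where its smallest enclosing ellipsoid is the unit ball. The theorem gives at most $d(d+1)/2$ points $y_i\in\mathcal K-\mathcal K$ and weights $w_i\ge0$ with $\sum w_iy_iy_i^\top=I$ and $\sum w_i\le d$. Hence $\operatorname{osc}_{\mathcal K}(f)^2\le\sum w_i(f\cdot y_i)^2$, which gives (2).

**Connectors and fillers.** Fix a state, the *hub*. A *connector* from $s$ to $s'$ is the $D$-step path of the policy of Assumption 1, conditioned on ending at $s'$. A *filler* of length $b\ge D$ starts at the hub, repeats a fixed action for $b-D$ steps, and returns by a connector.

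**Blocks.** Let $\ell=\lfloor L/3\rfloor$ and $\ell_0=\ell-2D$, so that $\ell_0\ge\max(D,L/8)$. A *block* is a path of length $\ell$ from the hub to the hub. There are $2J$ types. Types $i$ and $i'$ both draw $u$ from the state marginal of $\mu_i$ and take a connector to $u$.

- Type $i$ then runs $\pi_{\mu_i}$ for $\ell_0$ steps and takes a connector to the hub.
- Type $i'$ takes a connector straight back to the hub and then a filler of length $\ell_0$.

By stationarity, the second connector has the same law in both types. If $\bar x_F$ is the mean feature vector of that filler, then
$$\mathbb E\,x(\text{type }i)-\mathbb E\,x(\text{type }i')=\ell_0x_{\mu_i}-\bar x_F.\tag{3}$$
The steering costs cancel exactly.

**Trials.** An *ideal trial* is a concatenation $B,B',F,B''$ of independent pieces. The three blocks have uniformly random types, and $F$ is a filler of length $L-2\ell$. The trial contains $\ell+1$ segments. They slide from $BB'F$ to $B'FB''$, and each contains all of $B'$.

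A *real trial* steers to the hub and follows the same recipe with unconditioned steering. It is abandoned at the first missed target. There are at most 11 steering attempts. So, whatever the past, a real trial produces each path with at least $q^{11}$ times its ideal probability.

## 7 Conclusion

For linear rewards and BT labels on one trajectory of a communicating MDP, long segments carry no exponential cost. The leading dimension-dependent part of the label complexity is $d^2/(L\epsilon)^2$, up to logarithms. Calibrating one scale can add $1/\epsilon^2$. That cost disappears once a segment is long enough to steer between any two states several times.

## 8 Limitations

The gain relies on the standard BT model, in which label noise does not grow with $L$ and repeated labels are independent. Human annotators may violate both conditions. We do not treat nonlinear rewards, discounting or noiseless labels, and the upper bounds concern the rule of Section 4 rather than the APOLLO score. We do not show that the additive $L$ is necessary. Constants and the interaction polynomial are large, and no running-time bound is claimed.

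## Appendix A: Missing Proofs

### A.1 Preliminaries

Each probabilistic step below fails with probability at most $\beta$. We take $\beta$ to be $\delta$ divided by a sufficiently large polynomial in the parameters, and use a union bound. A learner that exceeds its budget of labels or steps stops, and this counts as a failure.

**(F1) Tests.** Compare the frequency of ones among $O(\log(1/\beta))$ labels with $\operatorname{sig}(\pm3/2)$. By Hoeffding's inequality, the report is true with probability at least $1-\beta$.

**(F2) Readings.** Let $p\in[\operatorname{sig}(-9),\operatorname{sig}(9)]$ be the label mean. Let $G_1$ count the zeros before the first one. In a fresh run, let $G_0$ count the ones before the first zero. Put
$$Y=\sum_{j=1}^{G_0}\frac1j-\sum_{j=1}^{G_1}\frac1j .$$
The second sum has mean $\sum_{j\ge1}(1-p)^j/j=-\log p$, and the first has mean $-\log(1-p)$. So $\mathbb EY$ is the return difference. The counts have geometric tails and the sums are logarithmic in them, so $Y-\mathbb EY$ is sub-Gaussian with an absolute constant. With probability at least $1-\beta$, any $b$ readings use $O(b+\log(1/\beta))$ labels.

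**(F3) Regression.** Fix the links, a finite set $\mathcal Y'$ of short vectors, and $\alpha\ge\nu$. Let $\bar Y_i$ average $b=\lceil C\alpha^{-2}\log(2|\mathcal Y'|/\beta)\rceil$ fresh readings of link $i$, and put $\hat\theta=V^{-1}\sum_i\bar Y_iz_i$. Then, with probability at least $1-\beta$,
$$|y\cdot(\hat\theta-\theta)|\le\alpha\quad\text{for all }y\in\mathcal Y'.$$
Indeed,
$$y\cdot(\hat\theta-\theta)=\sum_i(y^\top V^{-1}z_i)(\bar Y_i-\theta\cdot z_i)-\lambda y^\top V^{-1}\theta .$$
The last term has magnitude at most $\sqrt\lambda\|\theta\|_2\le\nu/2$. Since $\sum_i(y^\top V^{-1}z_i)^2\le y^\top V^{-1}y\le1$, the sum is sub-Gaussian with variance proxy $O(1/b)$.

**(F4) Information in a label.** Taylor's formula for $\log(1+e^t)$ gives
$$\mathrm{KL}\big(\mathrm{Bern}(\operatorname{sig}a)\,\|\,\mathrm{Bern}(\operatorname{sig}b)\big)=(b-a)^2\int_0^1(1-t)\operatorname{sig}'(a+t(b-a))\,dt,$$
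and $\operatorname{sig}'(t)\le\min(1/4,e^{-|t|})$.

### A.2 Proof of Lemma 1

*Step 1 (few centers and links).* While all tests are correct, a new center is at least 1 above its left neighbor and at least 1 below its right neighbor. Hence $k\le L+1$.

A link is not short when added, so it more than doubles $\det V$. Since $\|z_i\|_2^2\le4L^2d$, the trace bound on the determinant gives $2^m\le(1+4mL^2/\lambda)^d$. Thus $m\le m_0=O(d\log(2dL/\nu))$. A link is short once added, and short vectors stay short. Put $M=L+1+m_0$.

*Step 2 (each round halves the unassigned set).* Call $\sigma$ *matched* if some center $c$ has $|R(\sigma)-R(c)|\le2$ and $x(\sigma)-x(c)$ short. Matched segments stay matched. Inserting an unmatched segment creates a center or a link, so it happens at most $M$ times in total.

Take $n_0=4M+8\lceil\log(1/\beta)\rceil$. Suppose that more than half of the unassigned segments are unmatched after the insertions of a round. Then every draw of that round was unmatched with conditional probability above $1/2$, and yet at most $M$ draws were unmatched. This has probability at most $\Pr(\mathrm{Bin}(n_0,\frac12)\le M)\le e^{-n_0/8}\le\beta$.

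Apply (F3) with $\alpha=1$ to the at most $T(L+1)$ short vectors $x(\sigma)-x(c)$. Every matched segment is then assigned, and every assigned segment is within 4 of its center in return. So there are at most $1+\log_2T$ rounds, each using $\tilde O(d+L)$ labels.

*Step 3 (no large gaps).* Suppose $R(c_{j+1})-R(c_j)>9$. Slide a segment along the buffer from $c_j$ to $c_{j+1}$. Its return moves in steps of at most 1, so it enters the interval $(R(c_j)+4,\,R(c_{j+1})-4)$. That segment is farther than 4 from every center, contradicting Step 2. So consecutive centers admit readings. After the last links are added, all of $\mathcal Y$ is short.

*Step 4 (the fit).* By (F3) with $\alpha=\nu$, the true $\theta$ is feasible. Hence $\tilde\theta$ exists and $|e\cdot y|\le2\nu$ on $\mathcal Y$. Let $g$ interpolate the points $(R(c_j),e\cdot x(c_j))$ linearly and be constant outside them. The gaps are at least 1, so $g$ is $2\nu$-Lipschitz. Finally,
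$$|e\cdot x(\sigma)-g(R(\sigma))|\le2\nu+4\cdot2\nu=10\nu.\qquad\square$$

### A.3 A Straightening Lemma

**Lemma 2.** *Let $g$ be $\Lambda$-Lipschitz, and let $(a_b,e_b)$ be a finite family of pairs of reals. Let $\tau_0,\dots,\tau_\ell$ satisfy $|\tau_{i+1}-\tau_i|\le1$ and $\tau_\ell-\tau_0\ge\max_ba_b-\min_ba_b$. Suppose that for some reals $\gamma_i$,*
$$|g(\tau_i+a_b)-\gamma_i-e_b|\le\eta\quad\text{for all }i,b.$$
*Then for some $\kappa$ with $|\kappa|\le\Lambda$, all the numbers $e_b-\kappa a_b$ lie in an interval of length $6(2\eta+\Lambda)$.*

*Proof.* Translate the $\tau_i$, the $a_b$, the $e_b$ and the argument of $g$ so that $\tau_0=0$, $\min_ba_b=0$, and $e_b=0$ at one minimizer. Let $v=\max_ba_b$ and $\eta'=2\eta+\Lambda$.

Subtracting the hypothesis at that minimizer gives $|g(\tau_i+a_b)-g(\tau_i)-e_b|\le2\eta$. Every $t\in[0,v]$ is within $1/2$ of some $\tau_i$. Therefore
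$$|g(t+a_b)-g(t)-e_b|\le\eta'\quad\text{for all }t\in[0,v]\text{ and all }b.\tag{4}$$
If $v=0$, take $\kappa=0$. Otherwise put $\kappa=(g(v)-g(0))/v$. Applying (4) to a maximizer, at $t$ and at $0$, gives $|g(t+v)-g(t)-\kappa v|\le2\eta'$ on $[0,v]$.

For $u=a_b$ we have
$$\int_0^v\big(g(t+u)-g(t)\big)\,dt=\int_0^u\big(g(t+v)-g(t)\big)\,dt,$$
because both sides equal $\int_0^{u+v}g-\int_0^ug-\int_0^vg$. The left side is within $v\eta'$ of $ve_b$. The right side is within $2u\eta'$ of $\kappa uv$. Dividing by $v\ge u$ gives $|e_b-\kappa a_b|\le3\eta'$. $\square$

### A.4 Proof of Proposition 1

Lemma 2 needs many different middle blocks inside the same surroundings. A stochastic environment cannot repeat those surroundings. We therefore apply the lemma to spliced trials that are never run, after showing that they inherit (1).

*Step 1 (common cells).* Let $\mathcal N\subset[-2,2]^d$ be a net of $\ell_1$-radius $\nu/L$, with $\log|\mathcal N|=O(d\log(2dL/\nu))$. For $e^\circ\in\mathcal N$, define the *cell* of a segment as
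$$\big(\lfloor R(\sigma)\rfloor,\ \lfloor e^\circ\cdot x(\sigma)/\nu\rfloor\big).$$
There are at most $Q=(L+1)(4dL/\nu+2)$ cells. Put
$$N=\lceil C(dL/\nu)^2\log(2dJ)\rceil,\qquad p_0=\frac1{4(2JN)^3(2J)^3Q}.$$
Call a cell *common* if an ideal trial has a segment in it with probability at least $p_0$.

Run $\lceil\log(|\mathcal N|Q/\delta)/(p_0q^{11})\rceil$ real trials. With probability at least $1-\delta$, the buffer meets every common cell of every $e^\circ\in\mathcal N$. Fix such a buffer.

Now take any $e$ and $g$ as in the statement, and a net point $e^\circ$ with $\|e-e^\circ\|_1\le\nu/L$. A segment $\sigma$ in a common cell shares it with a buffer segment $\sigma'$. Then $|R(\sigma)-R(\sigma')|\le1$ and $|e\cdot(x(\sigma)-x(\sigma'))|\le3\nu$. By (1),
$$|e\cdot x(\sigma)-g(R(\sigma))|\le15\nu\quad\text{for every }\sigma\text{ in a common cell.}\tag{5}$$

*Step 2 (a family that can be spliced).* For the analysis only, draw $N$ blocks of each type and one filler $F$ of length $L-2\ell$, all independently. For three distinct members of this sample, the path $B,B',F,B''$ has the law of an ideal trial conditioned on its types. That conditioning event has probability $(2J)^{-3}$. So the path has a segment outside the common cells with probability at most $(2J)^3Qp_0$. By a union bound, with probability at least $3/4$, (5) holds for all segments of all these paths.

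By Hoeffding's inequality, with probability at least $3/4$ the sample mean of the features of each type is within $\nu/(2d)$ of its expectation in every coordinate. Deleting two blocks moves such a mean by at most $4L/(N-2)\le\nu/(2d)$. Fix a sample with both properties.

*Step 3 (straightening).* Choose two distinct members: $B$ with the smallest return and $B''$ with the largest. For every other member $B_b$, put $a_b=R(B_b)$ and $e_b=e\cdot x(B_b)$.

Consider the segment at offset $i$ in $B,B_b,F,B''$. It consists of $B_b$ and of steps that do not depend on $b$. So its return has the form $\tau_i+a_b$, and its value under $e$ has the form $\gamma_i+e_b$. Also $|\tau_{i+1}-\tau_i|\le1$ and
$$\tau_\ell-\tau_0=R(B'')-R(B)\ge\max_ba_b-\min_ba_b.$$
By (5), Lemma 2 applies with $\eta=15\nu$ and $\Lambda=2\nu$. It gives $|\kappa|\le2\nu$ such that, for $f=e-\kappa\theta$, all values $f\cdot x(B_b)$ lie in an interval of length $192\nu$.

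*Step 4 (from blocks to flows).* Since $\|f\|_1\le4d$, the expectation of $f\cdot x$ under each type is within $4\nu$ of that interval. By (3), $|f\cdot(\ell_0x_{\mu_i}-\bar x_F)|\le200\nu$ for every $i$. Hence
$$f\cdot(x_{\mu_i}-x_{\mu_j})\le400\nu/\ell_0\le3200\nu/L,$$
and (2) finishes the proof. $\square$

### A.5 Proofs of Theorems 1 and 2

We first assume that $P$ is known, and find $\tilde\theta\in[-1,1]^d$ with
$$\operatorname{osc}_{\mathcal K}\big(\tilde\theta-(1+\kappa)\theta\big)\le\epsilon/8\quad\text{for some }|\kappa|\le1/2.\tag{6}$$

*Step 1 (controllable case).* Take $\nu=\min\{1/4,\ \epsilon L/(8C\sqrt d)\}$, with $C$ from Proposition 1. Run the trials and then the rule of Section 4. Proposition 1 holds for all $e$ simultaneously, so it applies to the error in Lemma 1 and gives (6). The buffer has polynomial size. The number of labels is
$$\tilde O(d+L+d/\nu^2)=\tilde O\big(d^2/(L\epsilon)^2+d+L\big).$$

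*Step 2 (communicating case: behavior).* Put $\alpha=\epsilon L/160$ and $\nu=\min(1,\alpha)$. Call a flow $\mu$ *covered* if $Lx_\mu=w+2y$, where $w$ is in the convex hull of the vectors $x(c_j)$ and $y$ is short. Covered flows stay covered.

While some flow $\mu$ is not covered, collect segments from it. For each segment, draw $u$ from the state marginal of $\mu$, travel to $u$, and run $\pi_\mu$ for $L$ steps. These segments are independent with mean $Lx_\mu$. By Hoeffding's inequality, polynomially many have a sample mean within Euclidean distance $\sqrt\lambda$ of $Lx_\mu$. That discrepancy is short, because $V\succeq\lambda I$.

If every collected segment differed from some center by a short vector, then $\mu$ would be covered, by convexity. So one of them differs from no center by a short vector. Insert it. It is unmatched, so the loop runs at most $M$ times.

Now cover the whole buffer as in Section 4, keeping the current centers and links. Steps 1–3 of Appendix A.2 apply unchanged. Each trip takes at most $\Delta$ steps in expectation. By Markov's inequality, with probability at least $1-\beta$ the buffer has size $\operatorname{poly}(d,L,\Delta,1/\epsilon,1/\delta)$.

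*Step 3 (communicating case: calibration).* Let $\mathcal Y'$ be a $\frac12$-net of the ellipsoid of short vectors in its own norm, with $|\mathcal Y'|\le5^d$. Obtain $\hat\theta$ from (F3) at accuracy $\alpha$. This takes $\tilde O(d+d^2/\alpha^2)$ labels.

Also average $\lceil CL\alpha^{-2}\log(2L/\beta)\rceil$ readings of each pair of consecutive centers. This takes $\tilde O(L+\epsilon^{-2})$ labels. The partial sums $\hat R_j$ of these averages have at most $L$ independent terms. So, with probability at least $1-\beta$, each is within $\alpha$ of $R(c_j)-R(c_1)$.

Choose $\tilde\theta\in[-1,1]^d$ such that
$$|(\tilde\theta-\hat\theta)\cdot y|\le\alpha\ \text{ for }y\in\mathcal Y',\qquad|\tilde\theta\cdot(x(c_j)-x(c_1))-\hat R_j|\le\alpha\ \text{ for all }j.$$
The true $\theta$ is feasible. For $e=\tilde\theta-\theta$ we get $|e\cdot y|\le2\alpha$ on the net, and hence $|e\cdot y|\le4\alpha$ for all short $y$. We also get $|e\cdot(x(c_j)-x(c_1))|\le2\alpha$. Every flow is covered, so $|e\cdot(Lx_\mu-x(c_1))|\le10\alpha$. This gives (6) with $\kappa=0$.

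*Step 4 (unknown dynamics).* In an unknown communicating MDP, $b$ transitions from every state–action pair can be collected with high probability in $\tilde O(|\mathcal S||\mathcal A|b\Delta+\Delta^{3/2}|\mathcal S|^2|\mathcal A|)$ steps (Tarbouriech et al., 2021). So, without labels and in polynomially many steps, we obtain $\hat P$ whose rows are within any prescribed inverse-polynomial $\ell_1$ distance $\zeta$ of those of $P$.

The laws of a $t$-step experiment under $P$ and $\hat P$ differ by at most $t\zeta$ in total variation. If $\zeta\le1/(8\Delta)$, any target can be reached under $\hat P$ within $2\Delta$ steps with probability at least $1/4$. So $\hat P$ has diameter at most $8\Delta$. In the controllable case, $\zeta\le q/(2D)$ gives Assumption 1 for $\hat P$ with $q/2$.

Run the learner designed for $\hat P$ on the continuation of the trajectory. Its step budget $T_{\max}$ is polynomial and does not depend on $\zeta$, $|\mathcal S|$ or $|\mathcal A|$. With $\zeta\le\beta/T_{\max}$, its failure probability grows by at most $\beta$. So (6) holds for the set $\hat{\mathcal K}$ of $\hat P$.

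*Step 5 (planning).* Let $r'$ be any reward with $|r'|\le3d$. The optimality equation
$$G+h(s)=\max_a\Big[r'(s,a)+\sum_{s'}\hat P(s'|s,a)h(s')\Big]$$
has a solution in which the span of $h$ is at most the diameter times the range of $r'$ (Bartlett & Tewari, 2009). This is at most $48d\Delta$. Replacing $\hat P$ by $P$ changes each bracket by at most $24d\Delta\zeta$.

Average the equation against flows of $P$. Every such flow earns at most $G+24d\Delta\zeta$, and the greedy policy earns at least $G-24d\Delta\zeta$ under $P$. Take $\zeta\le\epsilon/(400d\Delta)$ and apply this twice.

- With $r'=\pm(\tilde\theta-(1+\kappa)\theta)\cdot\psi$, it gives $\operatorname{osc}_{\mathcal K}(\tilde\theta-(1+\kappa)\theta)\le\epsilon/4$.
- With $r'=\tilde\theta\cdot\psi$, it gives a greedy policy that is $\epsilon/4$-optimal for $\tilde\theta$ under $P$.

Output that policy. Let $x$ be its average feature vector and $x^\star$ an optimal one for $\theta$. Then
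$$(1+\kappa)\,\theta\cdot(x^\star-x)\le\tilde\theta\cdot(x^\star-x)+\epsilon/4\le\epsilon/2.$$
Since $1+\kappa\ge1/2$, the policy is $\epsilon$-optimal. $\square$

### A.6 Proof of Theorem 3

*Part (a).* Let $d'=d-2$. There is one state, and the actions are $a=(a_0,\dots,a_{d'})\in\{\pm1\}^{d'+1}$. Put
$$\psi(a)=(1,a),\qquad\theta_\omega=\Big(\frac12,\ \frac14,\ \frac{8\epsilon}{d'}\omega\Big),\qquad\omega\in\{\pm1\}^{d'}.$$
Rewards lie in $[0,1]$. A policy with mean action $\bar a$ loses at least $(8\epsilon/d')\sum_{i\ge1}(1-\omega_i\bar a_i)$. If it is $\epsilon$-optimal, the signs of $\bar a$ therefore differ from $\omega$ in at most $d'/8$ places. Any success probability of at least $0.89$ thus gives at most $d'/4$ sign errors in expectation.

Let $\mathbb P_\omega$ be the law of the transcript, and let $\omega^i$ be $\omega$ with coordinate $i$ flipped. For uniform $\omega$, Assouad's argument shows that the expected number of errors is at least $\frac12\sum_i\mathbb E_\omega[1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})]$. So some $\omega$ and $i$ have total variation at least $1/2$. By Pinsker's inequality,
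$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^i})\ge1/2.\tag{7}$$

Only labels contribute to this divergence. For a query, let $z_i$ be the difference between the sums of $a_i$ over the two segments. By (F4), the query contributes at most
$$\tfrac18(16\epsilon z_i/d')^2=32\epsilon^2z_i^2/d'^2.\tag{8}$$
Since $|z_i|\le2L$, we get $n\ge d'^2/(256L^2\epsilon^2)$. An observation of $R(\sigma)$ with unit Gaussian noise contributes at most $\frac12(16\epsilon L/d')^2$, which gives the same bound.

For the linear term, fix the learner's randomness. It then has at most $2^n$ possible outputs. By Hoeffding's inequality, each is $\epsilon$-optimal for at most a fraction $e^{-9d'/32}$ of the vectors $\omega$. So $2^ne^{-9d'/32}\ge9/10$, and $n\ge c_0d$.

*Part (b).* Take a directed cycle of $4L$ states: $L$ middle states, $L$ high states, $L$ middle states and $L$ low states. One middle state also offers a self-loop. High states pay 1, low states pay 0, and middle states pay $\frac12+\xi$ with $\xi=\pm8\epsilon$. Two indicator features suffice. The diameter is at most $4L$, and waiting at the loop gives Assumption 1 with $D=8L$ and $q=1$.

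A policy that spends a fraction $\chi$ of its time moving along the cycle earns $\frac12+\xi(1-\chi/2)$. It is $\epsilon$-optimal only if $\chi\le1/4$ when $\xi>0$, and only if $\chi\ge3/4$ when $\xi<0$. So the learner determines the sign of $\xi$ with probability at least $9/10$, and the two transcript laws have divergence at least $1/2$.

No segment contains both a high and a low state. Let $j(\sigma)$ be its number of high states minus its number of low states. Then
$$R(\sigma)=L\big(\tfrac12+\xi\big)+j(\sigma)/2-\xi|j(\sigma)|.$$
Consider a query with $w=j(\sigma)-j(\sigma')$. Its logits under the two signs differ by at most $16\epsilon|w|$. Since $|\xi|\le1/4$, every value between them has magnitude at least $|w|/4$. By (F4), the query contributes at most $128\epsilon^2w^2e^{-|w|/4}\le C\epsilon^2$. Hence $n\ge c_0/\epsilon^2$. $\square$

### A.7 Proof of Proposition 2

*Part (a).* The sum of $a_i$ over a segment is a weighted sum of independent signs. The weights are at most $H$ and add up to $L$. By Hoeffding's inequality, with probability at least $0.99$, all these sums have square at most $2LH\log(200dT)$.

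This event does not depend on $\omega$, and conditionally on it the learner succeeds with probability at least $0.89$. So (7) holds for the conditional laws. Using $z_i^2\le8LH\log(200dT)$ in (8) gives the claim.

*Part (b).* For each pair, $z_0,\dots,z_{d'}$ are independent sums of $2L$ random signs. The logit is $z_0/4$ plus a function of the other coordinates. The variable $z_0$ is even and has atoms of mass at most $C/\sqrt L$. So for every real $w$,
$$\mathbb E\operatorname{sig}'(z_0/4+w)\le\frac C{\sqrt L}\sum_{j\in\mathbb Z}e^{-|j/2+w|}=O(L^{-1/2}).$$
Apply this inside (F4), and use $\mathbb Ez_i^2=2L$. Each label contributes $O(\epsilon^2\sqrt L/d'^2)$ to (7) in expectation, which proves the first claim. A rule that labels $K$ of every $N_c$ pairs can be simulated by labeling all of them, which proves the second. $\square$
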